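\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\Tr}{\mathsf{T}}
\newcommand{\sW}{\mathsf{W}}
\newcommand{\sX}{\mathsf{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newtheorem{theorem}{Theorem}

\title{Rademacher Complexity of Neural ODEs\\ via a Balanced Chen--Fliess Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a shorter proof of the Hanson--Raginsky bound on the Rademacher complexity of neural ODEs, with the same hypotheses and the same constant. The Chen--Fliess series pairs the signature of the control with the iterated Lie derivatives of the output function. After a diagonal rescaling, both sequences lie in one ball of $\ell^2$, whose squared radius is exactly the series in the bound. The theorem then follows from a single use of $2|\langle p,z\rangle|\le\|p\|^2+\|z\|^2$, with no auxiliary lemma. The same argument covers controls of bounded length in place of bounded amplitude. Examples show that the constant is attained and that the extension is out of reach of term-by-term estimates.
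\end{abstract}

\section{Introduction}

A neural ODE \citep{chen_2018} replaces the layers of a residual net by the flow of a control system. The data point is the initial state, the trainable parameters form the control, and the prediction is read off at a terminal time. \citet{marion_2023} studied generalization in such models through covering numbers, and \citet{bleistein_2023} treated models driven by an input path. More recent generalization results include those of \citet{huang_2026} and \citet{alvarez_2026}.

\citet{hanson_2024} approached the question through the Chen--Fliess series \citep{chen_1957,fliess_1981}, which writes the prediction as an infinite sum of weights, depending only on the control, times features, depending only on the data. Their main theorem bounds the Rademacher complexity on $N$ points by $K/\sqrt N$, where $K$ is an explicit series. Their proof, the only one known to us, works feature by feature. It splits the supremum into an infinite sum by the triangle inequality, moves the expectation inside this sum, and bounds each term by a lemma based on Jensen's inequality.

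We replace these three steps by the expansion of one square. Multiplying a weight by a constant and dividing its feature by the same constant does not change the model. If the constants are chosen so that each weight and its feature obey the same bound, then the weight sequence and the feature sequence both have squared $\ell^2$ norm at most $K$. From then on the series can be handled as a single inner product. The original proof is already elementary, so the saving is modest in absolute terms, but what remains is one rescaling and one chain of inequalities.

The individual ideas are known. The complexity of a ball of linear functionals on a Hilbert space was bounded by \citet{bartlett_2002}, and the derivation we use is the quadratic case of the convex duality argument of \citet{kakade_2008}. Balancing the two factors of each hidden unit appears in \citet{neyshabur_2014}. The closest uses of Hilbert spaces for continuous-time models are by \citet{fermanian_2021}, who rescale signatures by factorials to study recurrent nets, and by \citet{racz_2023}, who treat stable linear parameter-varying systems. In both works the driving signal is the data and the system is learned. Our contribution is the observation that the balanced scaling yields exactly the Hanson--Raginsky bound, with no further summability assumption.

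Section~\ref{sec:cf} sets up the model. Section~\ref{sec:main} states and proves the theorem and then records the extension. Section~\ref{sec:examples} contains examples, and Section~\ref{sec:conclusion} concludes.

\section{Chen--Fliess series}\label{sec:cf}

We adopt the setting and notation of \citet{hanson_2024}. The Euclidean norm is written $|\cdot|$ and the $\ell^2$ norm is written $\|\cdot\|$.

\subsection{Control-affine systems}

Fix smooth vector fields $g_1,\dots,g_m$ on $\Reals^n$, a vector $c\in\Reals^n$, a compact set $\sX\subset\Reals^n$, and a horizon $T>0$. The underlying system is
\begin{equation}\label{eq:system}
 \dot x(t)=\sum_{i=1}^m u_i(t)\,g_i(x(t)),\qquad x(0)=x_0\in\sX,\qquad y(t)=c^\Tr x(t).
\end{equation}
Unless stated otherwise, $u$ ranges over a nonempty set $\cU$ of measurable functions from $[0,T]$ to $[-M,M]^m$.

\subsection{Sequence-space embeddings}

Let $\sW$ be the set of words $w=(i_1,\dots,i_k)$ in the letters $1,\dots,m$, of any length $|w|=k\ge0$. Write $\Delta^k=\{\tau:0\le\tau_1\le\dots\le\tau_k\le T\}$, and let $L_gh=g\cdot\nabla h$ denote the Lie derivative. The weights, which make up the \emph{signature} of $u$, and the features are
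\[
 S^w(u):=\int_{\Delta^k}u_{i_1}(\tau_1)\cdots u_{i_k}(\tau_k)\,d\tau,
 \qquad
 \Phi^w(x):=L_{g_{i_1}}\cdots L_{g_{i_k}}c^\Tr x .
\]
For the empty word they are $1$ and $c^\Tr x$. The $k!$ coordinate permutations of $\Delta^k$ tile $[0,T]^k$ up to a null set, so $\Delta^k$ has volume $T^k/k!$. Hence, for $|w|=k$, $u\in\cU$ and $x\in\sX$,
\begin{equation}\label{eq:coordinates}
 |S^w(u)|\le a_k:=\frac{(MT)^k}{k!},
 \qquad
 |\Phi^w(x)|\le\Lambda_k:=\max_{|v|=k}\,\sup_{\xi\in\sX}|\Phi^v(\xi)| .
\end{equation}
The Chen--Fliess series is
\begin{equation}\label{eq:series}
 \varphi_u(x):=\sum_{w\in\sW}S^w(u)\,\Phi^w(x).
\end{equation}
For analytic vector fields and sufficiently small $MT$, the value $\varphi_u(x_0)$ is the output $y(T)$ of \eqref{eq:system}; see \citet{isidori_1995}. We do not use this fact, since the model class is defined by the series itself, both here and in \citet{hanson_2024}.

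\section{Main result}\label{sec:main}

Let $\cF:=\{\varphi_u:u\in\cU\}$, and fix any sample $X_1,\dots,X_N\in\sX$. With $\epsilon_1,\dots,\epsilon_N$ independent uniform signs, the empirical Rademacher complexity is
\[
 \cR_N(\cF):=\frac1N\,\Ex_\epsilon\sup_{u\in\cU}\Big|\sum_{i=1}^N\epsilon_i\varphi_u(X_i)\Big| .
\]

\begin{theorem}[Hanson and Raginsky]\label{thm:main}
For every such sample,
\[
 \cR_N(\cF)\le\frac{K}{\sqrt N},\qquad\text{where}\quad K:=\sum_{k\ge0}\frac{(mMT)^k}{k!}\,\Lambda_k .
\]
\end{theorem}

\begin{proof}
We may assume $K<\infty$. Omit the words with $a_{|w|}\Lambda_{|w|}=0$, whose terms in \eqref{eq:series} vanish, and put
\[
 \lambda_k:=\sqrt{\Lambda_k/a_k},\qquad
 p(u):=\big(\lambda_{|w|}S^w(u)\big)_w,\qquad
 q(x):=\big(\Phi^w(x)/\lambda_{|w|}\big)_w .
\]
By \eqref{eq:coordinates}, each of the $m^k$ words of length $k$ contributes at most $a_k\Lambda_k$ to the squared norm of either sequence. Thus
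\begin{equation}\label{eq:ball}
 \|p(u)\|^2\le K,\qquad \|q(x)\|^2\le K,\qquad \varphi_u(x)=\langle p(u),q(x)\rangle .
\end{equation}
Let $Z:=N^{-1/2}\sum_i\epsilon_iq(X_i)$. Expanding $\|p(u)\pm Z\|^2\ge0$, and then using $\Ex_\epsilon[\epsilon_i\epsilon_j]=\delta_{ij}$, we get
\begin{equation}\label{eq:square}
 2\sqrt N\,\cR_N(\cF)=\Ex_\epsilon\sup_{u}2|\langle p(u),Z\rangle|
 \le K+\Ex_\epsilon\|Z\|^2
 =K+\frac1N\sum_{i}\|q(X_i)\|^2\le2K,
\end{equation}
which is the claim.
\end{proof}

This is the whole proof. Absolute convergence of \eqref{eq:series} is part of \eqref{eq:ball}, because both sequences are in $\ell^2$. The only expectation computed is that of the finite sum $\|Z\|^2=N^{-1}\sum_{i,j}\epsilon_i\epsilon_j\langle q(X_i),q(X_j)\rangle$.

The chain \eqref{eq:square} uses only the two norms in \eqref{eq:ball}, so bounds on individual coordinates are more than it needs. This gives the following extension, which plays no part in the proof above.

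\begin{theorem}\label{thm:length}
Let $\cU$ instead be any nonempty set of integrable controls with $\int_0^T|u(t)|\,dt\le\rho$, and let $\Gamma_k:=\sup_{x\in\sX}\big(\sum_{|w|=k}\Phi^w(x)^2\big)^{1/2}$. If $K':=\sum_{k\ge0}\rho^k\Gamma_k/k!$ is finite, then
\[
 \cR_N(\cF)\le\frac{K'}{\sqrt N}.
\]
\end{theorem}

\begin{proof}
The vector $\big(u_{i_1}(\tau_1)\cdots u_{i_k}(\tau_k)\big)_{i_1,\dots,i_k}$ has Euclidean norm $|u(\tau_1)|\cdots|u(\tau_k)|$, which is symmetric in $\tau$. Integrating gives the classical factorial estimate \citep[see][]{lyons_2007}
\[
 \Big(\sum_{|w|=k}S^w(u)^2\Big)^{1/2}
 \le\int_{\Delta^k}|u(\tau_1)|\cdots|u(\tau_k)|\,d\tau
 =\frac1{k!}\Big(\int_0^T|u(t)|\,dt\Big)^k\le\frac{\rho^k}{k!}.
\]
Omit the lengths $k$ with $\rho^k\Gamma_k=0$, and define $p$ and $q$ as before with $\lambda_k^2:=k!\,\Gamma_k/\rho^k$. The words of length $k$ together contribute at most $\rho^k\Gamma_k/k!$ to either squared norm. Hence \eqref{eq:ball} and \eqref{eq:square} hold with $K'$ in place of $K$.
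\end{proof}

Controls with values in $[-M,M]^m$ satisfy the hypothesis with $\rho=\sqrt m\,MT$. For this $\rho$ we have $K'\le K$, since $\Gamma_k\le m^{k/2}\Lambda_k$. The bound of Theorem~\ref{thm:main} therefore remains valid for the larger class of all controls of length at most $\sqrt m\,MT$.

\section{Examples}\label{sec:examples}

The first two examples use the scalar system with $n=1$, $c=1$, $\sX=\{1\}$ and $g_i(x)=x$ for all $i$. Every feature equals $1$ on $\sX$, so $\Lambda_k=1$, $\Gamma_k=m^{k/2}$ and $K=e^{mMT}$.

\paragraph{Example~1} Let $\cU$ contain all measurable controls with values in $[-M,M]^m$. The constant control $(M,\dots,M)$ has $S^w(u)=a_{|w|}$ for every $w$, so $\sup_u|\varphi_u(1)|=K$ and
\[
 \cR_N(\cF)=\frac KN\,\Ex_\epsilon\Big|\sum_{i=1}^N\epsilon_i\Big| .
\]
Theorem~\ref{thm:main} is thus an equality for $N=1$. As $N\to\infty$, the ratio of its two sides tends to $\sqrt{2/\pi}$.

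\paragraph{Example~2} Let $\cU$ contain all controls of length at most $\rho=\sqrt m\,MT$. Theorem~\ref{thm:length} still gives $e^{mMT}/\sqrt N$. Bounding each weight separately would give $N^{-1/2}\sum_w\sup_u|S^w(u)|$. For $w=(i_1,\dots,i_k)$ with $k\ge1$, consider the control that equals $\rho/T$ times the $i_j$th unit vector on the $j$th of $k$ equal subintervals of $[0,T]$. It is admissible and has $S^w(u)\ge(\rho/k)^k\ge(\rho/e)^k/k!$. Therefore
\[
 \sum_{w\in\sW}\sup_{u\in\cU}|S^w(u)|\ge\sum_{k\ge0}\frac{(m\rho/e)^k}{k!}=\exp\big(m^{3/2}MT/e\big),
\]
which exceeds $e^{mMT}$ when $M>0$ and $m\ge8$. So splitting the supremum word by word discards information that \eqref{eq:square} retains.

\paragraph{Example~3} Take a bilinear system, $g_i(x)=A_ix$ on $\Reals^n$, with $|c|=1$ and $r:=\sup_{x\in\sX}|x|$. Then $\Phi^w(x)=c^\Tr A_{i_k}\cdots A_{i_1}x$. Let $b$ be the square root of the largest eigenvalue of $\sum_iA_i^\Tr A_i$. Applying $\sum_i|A_iv|^2\le b^2|v|^2$ a total of $k$ times gives $\Gamma_k\le rb^k$. For controls with values in $[-M,M]^m$, Theorem~\ref{thm:length} yields
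\[
 \cR_N(\cF)\le\frac r{\sqrt N}\exp\big(\sqrt m\,MTb\big).
\]
If $a$ is the largest spectral norm of the $A_i$, then $b\le\sqrt m\,a$, and we recover the bound $re^{mMTa}/\sqrt N$ of \citet[Example~1]{hanson_2024}. When the $A_i$ are the $n^2$ matrix units, we have $a=1$ and $b=\sqrt n$, so the exponent falls from $n^2MT$ to $n^{3/2}MT$.

\section{Conclusion}\label{sec:conclusion}

The series in the Hanson--Raginsky bound is the squared radius of a ball in $\ell^2$ that contains both the rescaled signatures and the rescaled Lie derivatives. Given this, the bound needs only the nonnegativity of a square and the orthogonality of the signs.

The method still requires a convergent majorant, $K$ or $K'$, and for general analytic systems this restricts the horizon or the size of the controls. However, \eqref{eq:square} applies to any factorization of the form \eqref{eq:ball}. It would be interesting to construct such factorizations directly from the flow for stable nonlinear systems on long horizons.

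\end{document}
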